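\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KO}{\mathcal{O}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{{\restriction}}
\DeclareMathOperator{\Age}{Age}

\begin{document}
\title{On the power of multiple indices in learning algebraic structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multiple Indices in Learning Structures}
\institute{}
\maketitle

\begin{abstract}
Bazhenov and San Mauro asked whether a computable learner of isomorphism types becomes stronger when it may use many indices for the same structure. We show that it does, and we measure the gain. Such a learner handles every learnable finite family without an oracle. On computable data, it identifies every computable linear order, Boolean algebra, or torsion-free abelian group: in general, learning isomorphism types is then exactly as hard as learning existential theories. On arbitrary data, the oracle needed to simulate these learners by convergent ones is Kleene's $\KO$, up to two Turing jumps; for uniformly computable families, we find the exact class of oracles. Finally, learnability with multiple indices is $\Sigma^1_1$-hard, even among families that some convergent learner can learn.
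\end{abstract}

\section{Introduction}

In Gold's model of inductive inference~\cite{Gold}, a learner reads a growing amount of data and must converge to a program which explains them. In \emph{behaviourally correct} learning~\cite{Barzdins,CS}, the programs may keep changing, provided that almost all of them are correct. For recursive functions and c.e.\ languages, the distance between the two criteria is arithmetical, since $\emptyset''$ recognizes equivalent programs.

Fokina, K\"otzing, and San Mauro~\cite{FKS} and Bazhenov, Fokina, and San Mauro~\cite{BFS} adapted Gold's model to countable structures, considered up to isomorphism. A family is learnable precisely when its members are separated by infinitary $\Sigma_2$ sentences~\cite{BFS}. This is a severe restriction: it excludes all infinite families of linear orders and all pairs of infinite Boolean algebras. Bazhenov and San Mauro~\cite{BS} proved that $\emptyset'$ learns every learnable finite family of computable structures, and that some oracle may be necessary. They closed by asking what computable learners gain if any index of the observed structure is an acceptable conjecture, as in behaviourally correct learning.

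Since then, Cipriani and Rossegger~\cite{CR} have compared convergent and behaviourally correct learning of structures in a descriptive set theoretic setting, and Andrews, Gonzalez, and Zhu~\cite{AGZ} have studied the oracles needed to distinguish computable structures by infinitary sentences. To our knowledge, the power of \emph{computable} behaviourally correct learners has not been determined.

In this paper, we answer the question of~\cite{BS} with four results.
\begin{enumerate}
\item For finite families, multiple indices remove all need for oracles (Theorem~\ref{thm:finite}).
\item If the data are computable, or merely arrive with computably bounded delay, then isomorphism types can be learned if and only if existential theories can (Theorem~\ref{thm:timely}). Thus one computable learner identifies all computable linear orders, although their isomorphism problem is $\Sigma^1_1$-complete~\cite{FFHKMM}. Relative to a cone of oracles, the axiomatizable classes that are learnable in this sense are those with countably many existential theories (Theorem~\ref{thm:cone}).
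\item Multiple indices are worth a hyperjump. There is a family which a computable learner identifies with multiple indices, and such that $\KO\leq_T X'''$ for every $X$ which learns it convergently (Theorem~\ref{thm:hyper}). For uniformly computable families, the exact cost is $\emptyset'\leq_T X$ together with $\emptyset^{(4)}\leq_T X'$ (Theorem~\ref{thm:uniform}).
\item The syntactic characterization of~\cite{BFS} has no counterpart here: computable learnability with multiple indices admits no $\Pi^1_1$ criterion (Theorem~\ref{thm:hard}).
\end{enumerate}
The positive results let the conjecture finish a computation that the learner cannot finish. This idea comes from Harrington's theorem on learning with anomalies (see~\cite{CS}); working up to isomorphism allows us to repair the anomalies. The main construction behind the last two results adapts a coding device of Turetsky~\cite{Tur}, which descends from~\cite{DKLLMT}.

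\section{Preliminaries}

Our computability theoretic notation follows~\cite{Soare}. Fix an effective list $(T_j)_{j\in\omega}$ of the primitive recursive subtrees of $\omega^{<\omega}$. The set of $j$ such that $T_j$ is well-founded is $\Pi^1_1$-complete, and so it is Turing equivalent to Kleene's $\KO$.

\subsubsection*{Computable structures.}
Signatures are finite and relational; operations are replaced by their graphs. Infinite structures have domain $\omega$. A \emph{presentation} of $\A$ is any structure $\cS\cong\A$, computable or not, and $\cS\res_n$ is its restriction to $\{0,\dots,n\}$. If $\varphi_e$ is the characteristic function of an atomic diagram, then $\cC_e$ is the corresponding structure; otherwise $\cC_e$ is undefined. We call $e$ an \emph{index of} $\A$ if $\cC_e\cong\A$.

A \emph{tuple} is a nonempty finite sequence without repetitions, and $\bar b\supseteq\bar a$ means that $\bar a$ is an initial segment of $\bar b$. For $\bar a=(a_0,\dots,a_n)$, let $\A[\bar a]$ be the structure on $\{0,\dots,n\}$ for which $i\mapsto a_i$ is an embedding into $\A$. The \emph{age} of $\A$, written $\Age(\A)$, is the set of (codes of) all $\A[\bar a]$. It carries the same information as the existential theory of $\A$. We write
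\[
(\B,\bar b)\sqsubseteq(\A,\bar a)
\]
if for every $\bar b'\supseteq\bar b$ there is $\bar a'\supseteq\bar a$ with $\B[\bar b']=\A[\bar a']$. For computable structures, this is a $\Pi^0_2$ relation.

\subsection{The learning framework}

A \emph{family} is a set of computable structures in a common signature. It is \emph{uniformly computable} if it has a computable list of indices, possibly with repeated isomorphism types. A \emph{learner} $M$ maps finite structures to natural numbers.
\begin{itemize}
\item $M$ \emph{$\Ex$-learns} $\K$ if, for every presentation $\cS$ of a member of $\K$, the sequence $M(\cS\res_n)$ converges to an index of $\cS$.
\item $M$ \emph{$\Bc$-learns} $\K$ if, for every such $\cS$, the number $M(\cS\res_n)$ is an index of $\cS$ for all but finitely many $n$.
\end{itemize}
We write $\Ex[X]$ for the collection of families $\Ex$-learned by $X$-computable learners, and $\Bc$ for the collection of families $\Bc$-learned by \emph{computable} learners.

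A family is \emph{learnable} if some learner, of any complexity, $\Ex$-learns it. Every family which is $\Bc$-learned by some learner is learnable: replace each conjecture by the least index of the same isomorphism type. By the same replacement, for finite families this notion agrees with that of~\cite{BS}, where each structure has one fixed conjecture.

We will use a version of the locking sequences of Blum and Blum~\cite{BB}. A tuple $\bar a$ is \emph{stable} for $M$ in $\A$ if $M(\A[\bar a'])=M(\A[\bar a])$ for all $\bar a'\supseteq\bar a$.

\begin{lemma}\label{lem:lock}
\begin{enumerate}
\item[(a)] If $M$ $\Ex$-learns $\{\A\}$, then $\A$ has a stable tuple. If $M$ $\Bc$-learns $\{\A\}$, then there is $\bar a$ such that $M(\A[\bar a'])$ is an index of $\A$ for all $\bar a'\supseteq\bar a$.
\item[(b)] If $M$ $\Bc$-learns $\{\B\}$ and $(\B,\bar b)\sqsubseteq(\A,\bar a)$, then $M(\A[\bar a'])$ is an index of $\B$ for some $\bar a'\supseteq\bar a$. In particular, if $\bar a$ is stable, then $M(\A[\bar a])$ is an index of $\B$.
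\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise, build an enumeration of $\A$ by alternating two steps: extend the current tuple to cause a mind change (respectively, an error), and append the least missing element. The resulting presentation defeats $M$.

(b) Run $M$ on an enumeration of $\B$ which starts with $\bar b$. \qed
\end{proof}

\section{Replacing the Halting set by indices}

The next lemma is a re-embedding argument of the kind found at the lowest level of the Ash--Knight theory of pairs of structures~\cite{AK}.

\begin{lemma}\label{lem:defer}
There is a computable function $d$ with the following property. If $\Phi_i^{\emptyset'}(0)$ converges to an index of $\A$, and $W_c=\Age(\A)$, then $d(i,c)$ is an index of $\A$.
\end{lemma}
\begin{proof}
From $i$ compute a sequence $(e_s)_{s\in\omega}$ which converges to $\Phi_i^{\emptyset'}(0)$ whenever the latter is defined. We build an increasing chain of finite structures on initial segments of $\omega$, starting from the empty one. Along with the current structure $\B$, we may hold an embedding $g$ of $\B$ into the part of $\cC_{e_s}$ computed so far. It is discarded whenever $e_s$ changes.

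At stage $s$, if we hold no embedding, we search for one for $s$ steps. If we hold $g$, let $y$ be the least number outside its range. For $s$ steps, try to compute the one-point extension of $\B$ obtained by sending the new point to $y$, and to see it enter $W_c$. If this succeeds, extend $\B$ and $g$ accordingly.

Under the hypotheses, the current structure always embeds into $\A$. So, once $e_s$ has reached its limit $e$, we eventually hold an embedding which is never discarded. It is extended infinitely often, and its limit is onto $\cC_e$. Let $d(i,c)$ be a program for the union of the chain. \qed
\end{proof}

Say that a learner $G$ \emph{learns the age} of $\cS$ if $W_{G(\cS\res_n)}=\Age(\cS)$ for almost all $n$. Applying Lemma~\ref{lem:defer} to each conjecture separately, we obtain the following.

\begin{corollary}\label{cor:defer}
Let $N$ be a $\emptyset'$-computable learner and $G$ a computable learner. There is a computable learner which succeeds, in the $\Bc$ sense, on every presentation on which $N$ does so and whose age $G$ learns.
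\end{corollary}

\begin{theorem}\label{thm:finite}
A finite family is learnable if and only if it belongs to $\Bc$.
\end{theorem}
\begin{proof}
Every family in $\Bc$ is learnable. Conversely, a learnable finite family has a $\emptyset'$-computable learner~\cite[Theorem~3.1]{BS}, so it remains to learn the ages. Fix a finite set $\Gamma$ of finite structures on which the distinct ages of the family have distinct traces. Output a fixed c.e.\ index of the age whose trace is the set of members of $\Gamma$ seen so far, if there is such an age. Now apply Corollary~\ref{cor:defer}. \qed
\end{proof}

Hence the pair of~\cite[Theorem~4.1]{BS}, which has no computable learner in the sense of that paper, belongs to $\Bc$. This already answers the question in the affirmative.

Much more is true when the data cannot be postponed arbitrarily. Call a presentation $\cS$ \emph{timely} if there are a computable structure $\cC$, an isomorphism $f\colon\cS\to\cC$, and a computable function $h$ such that $f(x)\leq h(x)$ and $f^{-1}(x)\leq h(x)$ for all $x$. Computable presentations are timely, but timely presentations need not be computable.

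\begin{theorem}\label{thm:timely}
For any family $\K$, the following are equivalent.
\begin{enumerate}
\item[(a)] A computable learner $\Bc$-learns $\K$ from timely presentations.
\item[(b)] A computable learner learns the age of every timely presentation of a member of $\K$.
\end{enumerate}
The same holds for computable presentations in place of timely ones.
\end{theorem}
\begin{proof}
An index of a structure yields a c.e.\ index of its age, so (a) implies (b). For the converse, by Corollary~\ref{cor:defer}, it suffices to give a $\emptyset'$-computable learner which succeeds on all timely presentations.

Say that a pair $(e,i)$ \emph{survives} $\cS\res_n$ if $\varphi_i$ is defined on $[0,n]$, the function $\varphi_e$ defines a structure on $[0,\max_{x\leq n}\varphi_i(x)]$, and there is an embedding $g$ of $\cS\res_n$ into this structure such that:
\begin{itemize}
\item $g(x)\leq\varphi_i(x)$ for all $x\leq n$;
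\item if $y\leq n$ and $\varphi_i(y)\leq n$, then $y=g(x)$ for some $x\leq\varphi_i(y)$.
\end{itemize}
Survival is decidable in $\emptyset'$, and a witness $g$ for $n+1$ restricts to a witness for $n$. If $(e,i)$ survives forever, then $\cC_e$ is defined, and K\"onig's lemma gives an isomorphism from $\cS$ onto $\cC_e$. If $\cS$ is timely, then some pair survives forever. So the learner outputs the first coordinate of the least surviving pair with code at most $n$, if there is one. \qed
\end{proof}

The second case of the next corollary is close to a theorem of Case and Jain~\cite{CJ} on learning indexed families from computable data.

\begin{corollary}\label{cor:ages}
Suppose that the members of $\K$ have finitely many ages, or that all their ages occur in a uniformly decidable sequence $(L_j)_{j\in\omega}$. Then a computable learner $\Bc$-learns $\K$ from timely presentations.
\end{corollary}
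\begin{proof}
Finitely many ages are learned as in Theorem~\ref{thm:finite}. For the second case, fix a nondecreasing function $b$ which dominates all computable functions and is computably approximable from below. On input $\cS\res_n$, let $D$ be its finite age. Accept $j$ if, for some $m$ with $b(m)\geq n$,
\[
L_j\cap[0,m]\subseteq D\subseteq L_j.
\]
This is a c.e.\ condition. Output a c.e.\ index for the union, over all accepted $j$, of the sets $I_j=\bigcap\{L_i: i\leq j,\ D\subseteq L_i\}$.

Let $\cS$ be timely, and let $p$ be least with $L_p=\Age(\cS)$. For $j\geq p$ we have $I_j\subseteq L_p$. If $n$ is large, then $I_p=L_p$, and no $j<p$ is accepted: either $D\not\subseteq L_j$, or every $m$ with $b(m)\geq n$ exceeds a fixed element of $L_j\setminus L_p$.

It remains to see that $p$ is accepted. Let $t(m)$ be least such that all members of $L_p\cap[0,m]$ embed into $\cS\res_{t(m)}$. Since $L_p$ is decidable and $\cS$ is timely, $t$ has a computable bound. So, for large $n$, the least $m$ with $b(m)\geq n$ satisfies $t(m)\leq b(m-1)<n$, as required. \qed
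\end{proof}

\begin{example}
Each of the following classes has a single age: infinite linear orders, infinite Boolean algebras, nontrivial torsion-free abelian groups, and the models of a complete first-order theory. So, for each class, one computable learner identifies \emph{all} its computable members from timely presentations. The same holds for equivalence structures and for trees, viewed as partial orders. Indeed, their finite substructures are well-quasi-ordered by embeddability, so each of their ages is specified by finitely many forbidden structures.
\end{example}

After relativization, the dividing line is purely model theoretic. Call a class of structures \emph{$X$-identifiable} if an $X$-computable learner, using indices of $X$-computable structures, $\Bc$-learns all its $X$-computable members from $X$-computable presentations.

\begin{theorem}\label{thm:cone}
Let $\mathfrak{C}$ be the class of countably infinite models of an $\mathcal{L}_{\omega_1\omega}$ sentence. If $\mathfrak{C}$ has countably many ages, then it is $X$-identifiable for all $X$ in a cone of Turing degrees. Otherwise, there is a cone in which it is $X$-identifiable for no $X$.
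\end{theorem}
\begin{proof}
In the first case, relativize Corollary~\ref{cor:ages} to any $X$ which computes a list of the ages.

In the second case, $\cS\mapsto\Age(\cS)\in2^\omega$ is a Borel map on a Borel set, with uncountable range. Such a map is continuous and injective on some Cantor set (see~\cite{Kechris}). So there is a continuous map $x\mapsto\cS_x$ from $2^\omega$ to $\mathfrak{C}$ for which $x\mapsto\Age(\cS_x)$ is continuous and injective. Let $X$ compute both maps, and let $M\leq_T X$ be a learner. Let $W(x,n)$ be the set of finite structures which appear in the possibly partial structure conjectured on $\cS_x\res_n$. The sets
\[
U_k=\{x: W(x,n)\not\subseteq\Age(\cS_x)\text{ for some }n\geq k\}
\]
are uniformly $X$-effectively open. If all are dense, then their intersection has an $X$-computable point $x$, and $M$ fails on $\cS_x$.

Otherwise, some $U_k$ misses a cylinder $[\sigma]$. Given a string $\tau$, injectivity lets $X$ find proper extensions $\tau',\tau''$ and a finite structure which is in the age throughout $[\tau']$ and outside it throughout $[\tau'']$. Start from $\sigma$ and always pass to $\tau'$. We get an $X$-computable $z$ such that every neighbourhood of $z$ contains some $y$ with $\Age(\cS_z)\not\subseteq\Age(\cS_y)$. For $n\geq k$, take such a $y\in[\sigma]$ with $\cS_y\res_n=\cS_z\res_n$. Then $W(z,n)=W(y,n)\subseteq\Age(\cS_y)$, so the conjecture on $\cS_z\res_n$ is wrong. Thus $M$ fails on $\cS_z$. \qed
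\end{proof}

\section{Upper bounds to the power of multiple indices}

From now on, learners must succeed on all presentations. We ask which oracles allow a convergent learner to match $\Bc$.

\begin{theorem}\label{thm:upper}
Let $\emptyset'\leq_T X$.
\begin{enumerate}
\item[(a)] If $\emptyset^{(4)}\leq_T X'$, then every learnable uniformly computable family is in $\Ex[X]$.
\item[(b)] If $\KO\leq_T X'$, then $\Bc\subseteq\Ex[X]$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases, for the given family $\K$, we find a set $G\leq_T X'$ of pairs $(e,\bar a)$, with $\cC_e$ defined, such that for every $\A\in\K$:
\begin{enumerate}
\item[(i)] $\cC_e\cong\A$ for some $(e,\bar a)\in G$;
\item[(ii)] if $(e,\bar a)\in G$ and $(\A,\bar s)\sqsubseteq(\cC_e,\bar a)$ for some $\bar s$, then $\cC_e\cong\A$.
\end{enumerate}
This suffices. Let $(G_n)$ be an $X$-computable approximation to $G$. On input $\cS\res_n$, look for the least triple $(e,\bar a,\bar s)$ with code at most $n$ such that $(e,\bar a)\in G_n$, the tuple $\bar s$ lies in $\cS\res_n$, and for every $\bar s'\supseteq\bar s$ in $\cS\res_n$ the structure $\cS[\bar s']$ appears as $\cC_e[\bar a']$ with $\bar a'\supseteq\bar a$. The last condition is decided by $\emptyset'$. Output $e$, if such a triple exists. By (i), the choice converges to the least triple with $(e,\bar a)\in G$ and $(\cS,\bar s)\sqsubseteq(\cC_e,\bar a)$. By (ii), the limit is correct.

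(a) List $\K$ as $\A_i=\cC_{e_i}$, with $i\mapsto e_i$ computable and increasing. By Lemma~\ref{lem:lock}, we have $\A_i\cong\A_j$ if and only if for every $\bar a$ there is $\bar b$ with $(\A_j,\bar b)\sqsubseteq(\A_i,\bar a)$. This is a $\Pi^0_4$ condition. Put $(e_i,\bar a)$ in $G$ if, for all $j$ and $\bar b$, the relation $(\A_j,\bar b)\sqsubseteq(\A_i,\bar a)$ implies $\A_j\cong\A_i$. Then $G$ is $\Pi^0_4$ and satisfies (ii). Stable tuples witness (i).

(b) Let a computable $M$ $\Bc$-learn $\K$. Put $(e,\bar a)$ in $G$ if $\cC_e$ is defined and $M(\cC_e[\bar a'])$ is an index of $\cC_e$ for all $\bar a'\supseteq\bar a$. This set is $\Sigma^1_1$, and Lemma~\ref{lem:lock} gives (i) and (ii). \qed
\end{proof}

\section{Lower bounds to the power of multiple indices}

We show that item (a) of Theorem~\ref{thm:upper} is optimal, and that item (b) is optimal up to two jumps.

\subsection{Diagrams}

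It is convenient to build structures from positive facts. A \emph{diagram} is a set $D$ of triples $(r,x,y)$ of numbers, read as ``relation $r$ holds of $x$ and $y$''. Unary relations, or \emph{labels}, are given by triples $(r,x,x)$. The \emph{points} of $D$ are the numbers occurring as $x$ or $y$. An isomorphism is a bijection of points which carries one diagram onto the other.

The \emph{sum} $\bigoplus_n E_n$ consists of the triples $(\langle n,r\rangle,\langle n,x\rangle,\langle n,y\rangle)$ with $(r,x,y)\in E_n$; finite sums are defined in the same way. The \emph{$n$th component} of any diagram $D$ is $\{(r,x,y):(\langle n,r\rangle,x,y)\in D\}$. Sums are isomorphic exactly when their corresponding components are. The diagram $\mathrm{tag}_j=\{(j,0,0)\}$ serves to display the number $j$.

We turn $D$ into a structure $\widehat D$. Its elements are the points of $D$, the triples of $D$, and new elements $z_0,z_1,\dots$. A unary relation marks $z_0$, a binary relation joins $z_r$ to $z_{r+1}$, and a $4$-ary relation holds of $(w,z_r,x,y)$ when $w$ is the triple $(r,x,y)$. If $D$ is c.e., then $\widehat D$ has a computable presentation, uniformly, and we identify the two. Conversely, from any presentation of $\widehat D$ one can uniformly enumerate a diagram isomorphic to $D$. Let $D_e$ be the c.e.\ diagram obtained by applying this procedure to $\varphi_e$.

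A \emph{piece} of $D$ is a finite subset $Y\subseteq D$. It \emph{supports} the tuples which lie in $\widehat Y\subseteq\widehat D$. A \emph{map} $g\colon Y\to E$ is an injection on the points of $Y$ with $g(Y)\subseteq E$; it induces an embedding $\widehat g\colon\widehat Y\to\widehat E$. We say that $Y\subseteq D$ is \emph{mimicked} in $E$ if there is a map $g\colon Y\to E$ such that, for every piece $Z\supseteq g(Y)$ of $E$, the inverse of $g$ extends to a map $Z\to D$. In this case, the induced embeddings show that
\begin{equation}\label{eq:mimic}
(\widehat E,\widehat g(\bar a))\sqsubseteq(\widehat D,\bar a)\quad\text{for every $\bar a$ supported by $Y$.}
\end{equation}
Two diagrams are \emph{twins} if every piece of either is mimicked in the other. The structures arising from twins have the same age. A piece of one sum is mimicked in another sum whenever this holds in every component. In particular, sums of twins are twins.

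\subsection{Uniformly computable families}

For a c.e.\ set $V$ and $\eps\in\{0,1\}$, let $F^\eps_V$ be the following diagram. Its points are the strings $s\in2^{<\omega}$. For $k\in\omega$ and $i\in\{0,1\}$, the point $s$ has the label $(k,i)$ if $k\in V$ or the $k$th bit of $s\eps^\omega$ is $i$. We note three properties.
\begin{enumerate}
\item[(F1)] Every piece of $F^\eps_V$ has a map into $F_V^{1-\eps}$, namely $s\mapsto s\eps^p$ for large $p$.
\item[(F2)] If $V$ is cofinite, then $F^0_V\cong F^1_V$. Indeed, in both diagrams each pattern of bits outside $V$ occurs at infinitely many points.
\item[(F3)] If $V$ is coinfinite, then $\emptyset'$ finds $\eps$ in the limit, uniformly, from an enumeration of a copy of $F^\eps_V$. Take the least point seen, and choose the $i$ for which it has received more labels $(k,i)$ with $k\notin V$. In particular, $F^0_V\not\cong F^1_V$.
\end{enumerate}

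The next lemma shows that the bound $\emptyset'$ of~\cite{BS} cannot be lowered; compare the optimality results of~\cite{AGZ}.

\begin{lemma}\label{lem:halt}
There is a pair $\K\in\Bc$ such that $\K\in\Ex[X]$ implies $\emptyset'\leq_T X$.
\end{lemma}
\begin{proof}
Let the complement of $V$ consist of the numbers $\langle y,t\rangle$ such that $t$ is the least stage by which $\emptyset'$ has settled below $y$. Then $V$ is c.e.\ and coinfinite. Let $\A_\eps=\widehat{F^\eps_V}$ and $\K=\{\A_0,\A_1\}$. By (F3) and Theorem~\ref{thm:finite}, $\K\in\Bc$.

Suppose that $N\leq_T X$ $\Ex$-learns $\K$. Fix a stable tuple $\bar a$ in $\A_0$ and a piece $Y$ supporting it. Let $m$ exceed all $k$ occurring in the labels of $Y$. Then $g(s)=s0^m$ is a map from $Y$ to $F^1_V$. Since $N$ learns $\A_1\not\cong\A_0$, the oracle $X$ finds $\bar b\supseteq\widehat g(\bar a)$ with $N(\A_1[\bar b])\neq N(\A_0[\bar a])$. It also finds a piece $Z\supseteq g(Y)$ supporting $\bar b$, and a bound $h(m)$ on the $k$ occurring in $Z$.

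Suppose that $[m,h(m)]\subseteq V$. Extend $g^{-1}$ by sending the other points $s$ of $Z$ to $s1^p$, for a large $p$. This is a map $Z\to F^0_V$, which contradicts the stability of $\bar a$. So every interval $[m,h(m)]$ meets the complement of $V$.

Given $y$, iterate $h$ to bound $y+1$ distinct elements of this complement. Their first coordinates are distinct, so one of them is at least $y$. Hence we have bounded the settling time of $\emptyset'$ below $y$. \qed
\end{proof}

\begin{lemma}\label{lem:H}
Let $(Q_j)_{j\in\omega}$ be uniformly $\Pi^0_3$ sets, each with at most one element. There are uniformly c.e.\ diagrams $H^\eps_j$, nonisomorphic for distinct $j$, such that:
\begin{enumerate}
\item[(a)] the family of all $\widehat{H^\eps_j}$ is in $\Bc$;
\item[(b)] if $Q_j\neq\emptyset$, then $H^0_j\not\cong H^1_j$;
\item[(c)] from a piece $Y$ of $H^0_j$ one can compute a number $w(Y)$ such that, if $Q_j=\{t\}$ and $t>w(Y)$, then $Y$ is mimicked in $H^1_j$.
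\end{enumerate}
\end{lemma}
\begin{proof}
Since cofiniteness is $\Sigma^0_3$-complete, there are uniformly c.e.\ sets $V_{j,t}$ which are coinfinite exactly when $t\in Q_j$. For $U\subseteq\omega$, let
\[
H_j[U]=\mathrm{tag}_j\oplus\bigoplus_t F^{U(t)}_{V_{j,t}}.
\]
Put $H^0_j=H_j[\emptyset]$ and $H^1_j=H_j[\omega]$. Item (b) follows from (F3). For (c), let $w(Y)$ bound the $t$ whose summands meet $Y$. Use (F1) in the summand indexed by the element of $Q_j$, and (F2) in the others.

For (a), a $\emptyset'$-computable learner reads $j$ from the tag. At stage $n$, it runs the procedure (F3) in each summand $t\leq n$, collects in a finite set $U$ those $t$ whose current guess is $1$, and conjectures $\widehat{H_j[U]}$. By (F2), only the guess at the element of $Q_j$, if any, matters. So almost all conjectures are correct. By (F1), the age depends only on $j$, and so it is computably learnable. Apply Corollary~\ref{cor:defer}. \qed
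\end{proof}

The following is an analogue of the theorem of Adleman and Blum~\cite{AB} that exactly the high oracles learn all recursive functions.

\begin{theorem}\label{thm:uniform}
For any oracle $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every learnable uniformly computable family is in $\Ex[X]$.
\item[(b)] Every uniformly computable family in $\Bc$ is in $\Ex[X]$.
\item[(c)] $\emptyset'\leq_T X$ and $\emptyset^{(4)}\leq_T X'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} shows that (c) implies (a), and (a) clearly implies (b). Assume (b). By Lemma~\ref{lem:halt}, we have $\emptyset'\leq_T X$, and so $\emptyset''\leq_T X'$.

Let $t\in Q_j$ if $t$ is the last stage at which a number enters $W_j^{\emptyset''}$. Apply Lemma~\ref{lem:H}, and let $N\leq_T X$ $\Ex$-learn the resulting family. Given $j$, the oracle $X'$ finds a stable tuple in $\widehat{H^0_j}$ and a piece $Y_j$ supporting it. Put $h(j)=w(Y_j)$. If $Q_j=\{t\}$, then $t\leq h(j)$. Otherwise, by~\eqref{eq:mimic} and Lemma~\ref{lem:lock}(b), one number would be an index of both $\widehat{H^0_j}$ and $\widehat{H^1_j}$.

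Thus $W_j^{\emptyset''}$ is finite if and only if nothing enters it after stage $h(j)$. Apply this first to the sets which equal $\{0\}$ if $x\in\emptyset'''$ and are empty otherwise. We get $\emptyset'''\leq_T h\oplus\emptyset''\leq_T X'$. Next, $h\oplus\emptyset'''$ decides whether $W_j^{\emptyset''}$ is finite, which is a $\Sigma^0_4$-complete problem. Hence $\emptyset^{(4)}\leq_T X'$. \qed
\end{proof}

\subsection{Twins which are distinguished by their indices}

We come to the main construction. It produces twins whose isomorphism encodes a $\Sigma^1_1$ fact. When the fact fails, no learner can tell the twins apart from data, and yet a $\Pi^0_2$ condition tells their indices apart. Fix an effective list $(E^e_k)_{k\in\omega}$, for $e\in\omega$, of all uniformly c.e.\ sequences of diagrams.

\begin{proposition}\label{prop:twins}
From an index of a computable tree $T$, one can compute c.e.\ indices of twins $J^0_T,J^1_T$ and a $\Pi^0_2$ index of a predicate $\Theta_T$ such that:
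\begin{enumerate}
\item[(a)] if $T$ is ill-founded, then $J^0_T\cong J^1_T$;
\item[(b)] if $T$ is well-founded, then for every $e$,
\[
\forall k\,(E^e_k\cong J^0_T)\ \Longrightarrow\ \Theta_T(e)\ \Longrightarrow\ \forall k\,(E^e_k\not\cong J^1_T).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
It is enough to treat one sequence at a time. Given $T$ and a uniformly c.e.\ sequence $(E_k)$, we effectively build twins $A^0,A^1$ and a $\Pi^0_2$ statement $\Theta$ which satisfy (a), and satisfy (b) for that sequence. Then, for each $e$, we apply this to the sequence of $e$th components of the $E^e_k$. If $A^\eps_e$ and $\Theta_T(e)$ are the results, then $J^\eps_T=\bigoplus_e A^\eps_e$ is as required.

\subsubsection*{Preliminaries of the construction.}
Let $T^*$ consist of all sequences of length $1$ or $2$, and of all sequences $\langle i,i'\rangle^\frown\sigma$ with $i,i'\in\omega$ and $\sigma\in T$. This forest has an infinite path if and only if $T$ does. Take one copy of $T^*$ for each $\kappa\in\omega\cup\{\infty\}$. Add a root $o$, whose children are the sequences of length $1$ in all the copies. We call these children \emph{top nodes}.

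The points of $A^\eps$ are the pairs $(\nu,u)$, where $\nu$ is a node and $u$ is a finite set of children of $\nu$, subject to one restriction:
\[
\text{if }\nu=o,\text{ then }|u|\equiv\eps\pmod 2.
\]
We say that $(\nu,u)$ lies \emph{at} $\nu$, and we give it the label $U_\nu$. For $\nu\neq o$, the point $(\nu,\emptyset)$ is the \emph{base point} at $\nu$. When $\mu$ is a child of $\nu$, we join $(\nu,u)$ to $(\mu,v)$ by the relation $P$ if
\[
\mu\in u\ \Longleftrightarrow\ |v|\text{ is odd},
\]
and by the relation $\overline P$ otherwise. Base points at adjacent nodes are joined by $P$. This parity coding, like the use of growing labels below, is taken from~\cite{Tur}.

\subsubsection*{Construction.}
Each copy $\kappa$ has a counter $c_\kappa$, initially $0$. At every moment, the base points of copy $\kappa$ have the labels $\Lambda_l$ for $l\leq c_\kappa+1$, and its other points have the labels $\Lambda_l$ for $l<c_\kappa$. If $c_\kappa$ tends to infinity, then all points of the copy receive all these labels, and we call the copy \emph{free}.

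List the nodes of copy $\infty$ as $\nu_0,\nu_1,\dots$. We run tests $0,1,\dots$ in succession. Test $m$ searches for numbers $x_{k,i}$, for $k,i\leq m$, which agree with those found by earlier tests and are such that $E_k$ contains the following facts:
\begin{itemize}
\item $x_{k,i}$ has the labels $U_{\nu_i}$ and $\Lambda_{m+1}$;
\item $P(x_{k,i},x_{k,i'})$, whenever $i,i'\leq m$ and $\nu_{i'}$ is a child of $\nu_i$.
\end{itemize}
At each step of test $m$, we increase $c_m$ by one. If the search succeeds, we increase $c_\infty$ to $m+1$ and begin the next test. Thus exactly one copy is free: copy $m$ if test $m$ runs forever, and copy $\infty$ if all tests succeed. This completes the definition of $A^0$ and $A^1$.

For each $k$ and top node $\mu$, we define a number $y_{k,\mu}$, which may remain undefined. If $\mu=\nu_i$, let $y_{k,\mu}=x_{k,i}$. If $\mu$ is in copy $m\in\omega$, wait for test $m$ to succeed, so that $c_m$ has its final value. Then let $y_{k,\mu}$ be the first point found in $E_k$ with the labels $U_\mu$ and $\Lambda_{c_m+1}$. Let $r_k$ be the first point found in $E_k$ with the label $U_o$. The sets
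\[
R_k=\{\mu: r_k\text{ and }y_{k,\mu}\text{ are defined, and }\overline P(r_k,y_{k,\mu})\text{ holds in }E_k\}
\]
are uniformly c.e. Let $\Theta$ state that all tests succeed and that no $R_k$ is a finite set of odd size. This statement is $\Pi^0_2$.

\subsubsection*{Verification.}
To \emph{flip} a node $\mu$ with parent $\nu$ is to replace every point $(\nu,u)$ by $(\nu,u\mathbin{\triangle}\{\mu\})$. This exchanges $P$ and $\overline P$ between $\nu$ and $\mu$, and also between $\nu$ and its parent, if it has one. It affects no other binary facts. It preserves labels if $\nu$ is the root or lies in the free copy.

\emph{Item (a) holds.} If $T$ is ill-founded, take an infinite path in the free copy which starts at a top node, and flip all its nodes. On every edge of the path, including the edge from the root, $P$ and $\overline P$ are exchanged twice. The parity at the root changes. So this is an isomorphism from $A^0$ onto $A^1$.

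\emph{The diagrams are twins.} Let $Y$ be a piece of $A^\eps$. Choose a top node $\mu$ of the free copy at which $Y$ has no point. For a child $\mu'$ of $\mu$, let $g_{\mu'}$ flip both $\mu$ and $\mu'$. This is a bijection from the points of $A^\eps$ to those of $A^{1-\eps}$. In both directions, it preserves every fact which involves no point at $\mu'$. Its restriction $g$ to the points of $Y$ does not depend on $\mu'$. Since $\mu$ has infinitely many children, $g$ is a map $Y\to A^{1-\eps}$. Given a piece $Z\supseteq g(Y)$, choose $\mu'$ at which $Z$ has no point. Then $g_{\mu'}^{-1}$ maps $Z$ into $A^\eps$ and extends $g^{-1}$.

\emph{If every $E_k$ is isomorphic to $A^0$, then all tests succeed.} Identify each $E_k$ with $A^0$ by an isomorphism, and suppose that test $m$ runs forever. Then the final value of $c_\infty$ is $m$. Hence, within copy $\infty$, only base points have the label $\Lambda_m$. Every previously chosen $x_{k,i}$ has this label, by test $m-1$, and so it is a base point. Therefore the base points form a solution to test $m$ which agrees with the earlier choices. This is a contradiction.

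\emph{If $T$ is well-founded, all tests succeed, and $E_k\cong A^\eps$, then $R_k$ is finite and $|R_k|\equiv\eps\pmod 2$.} Identify $E_k$ with $A^\eps$, and write $x_{k,i}=(\nu_i,u_i)$. If $\nu_{i'}\in u_i$, then $P(x_{k,i},x_{k,i'})$ shows that $|u_{i'}|$ is odd, so $u_{i'}\neq\emptyset$. Thus one nonempty $u_i$ would generate an infinite path in $T^*$. It follows that every $x_{k,i}$ is a base point.

For a top node $\mu$ in a copy $m\in\omega$, the point $y_{k,\mu}$ is defined, and it is the base point at $\mu$ because it has the label $\Lambda_{c_m+1}$. So $y_{k,\mu}=(\mu,\emptyset)$ for all top nodes. Write $r_k=(o,u)$. Then $\overline P(r_k,y_{k,\mu})$ holds exactly when $\mu\in u$. Hence $R_k=u$, which has parity $\eps$.

The last two claims give both implications of (b). \qed
\end{proof}

\subsection{Arbitrary families}

\begin{theorem}\label{thm:hyper}
There is a family $\K\in\Bc$ such that $\K\in\Ex[X]$ implies $\KO\leq_T X'''$. In particular, no hyperarithmetical learner $\Ex$-learns $\K$.
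\end{theorem}

\begin{proof}
For ill-founded $T_j$, let $\ell(j)$ be the least first entry of an infinite path of $T_j$. We build a structure all of whose indices are at least $\ell(j)$.

\subsubsection*{Construction.}
Let $T_{j,n}$ be the subtree of $T_j$ obtained by allowing only first entries $\leq n$. If $T_j$ is ill-founded, then $T_{j,n}$ is well-founded exactly when $n<\ell(j)$. For $U\subseteq\omega$, let
\[
B_j[U]=\mathrm{tag}_j\oplus\bigoplus_n J^{U(n)}_{T_{j,n}}.
\]
For fixed $j$, all these diagrams are twins. If $T_j$ is ill-founded, the isomorphism type of $B_j[U]$ depends only on the part of $U$ below $\ell(j)$.

Let $C_n$ be the part of $D_n$ which occupies the position of the $n$th $J$-summand. Compute an index $e_n$ of the constant sequence with value $C_n$, and put
\[
U_j=\{n:\Theta_{T_{j,n}}(e_n)\}.
\]
For ill-founded $T_j$, let $\A_j$ be a computable copy of $\widehat{B_j[U_j]}$. It exists because only finitely many bits of $U_j$ matter. Let $\K$ be the family of these $\A_j$.

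\subsubsection*{Verification.}
First, $\K\in\Bc$. The sets $U_j$ are uniformly $\Pi^0_2$, so $\emptyset'$ computes finite sets $U_{j,m}$ which converge to them pointwise. A $\emptyset'$-computable learner reads $j$ from the tag and conjectures $\widehat{B_j[U_{j,m}]}$ at stage $m$. It is correct once the first $\ell(j)$ bits have settled. The age is that of $\B_j=\widehat{B_j[\emptyset]}$, so Corollary~\ref{cor:defer} applies.

Second, no $n<\ell(j)$ is an index of $\A_j$. By Proposition~\ref{prop:twins}(b), if $n\in U_j$ then $C_n\not\cong J^1_{T_{j,n}}$, and if $n\notin U_j$ then $C_n\not\cong J^0_{T_{j,n}}$. Either way, $D_n\not\cong B_j[U_j]$.

Now let $N\leq_T X$ $\Ex$-learn $\K$. Define a partial $X'$-computable function $f$ as follows: search for a tuple $\bar b$ which is stable for $N$ in $\B_j$, and put $f(j)=N(\B_j[\bar b])$. Suppose that $T_j$ is ill-founded. Then $\A_j$ has a stable tuple, and~\eqref{eq:mimic} transfers it to a stable tuple of $\B_j$. So $f(j)$ is defined. By~\eqref{eq:mimic} in the other direction and Lemma~\ref{lem:lock}(b), the number $f(j)$ is an index of $\A_j$. Hence $f(j)\geq\ell(j)$.

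Finally, given a primitive recursive tree $T$, compute indices $j(\sigma)$ of the trees $\{\tau:\sigma^\frown\tau\in T\}$. Define a subtree $T^-$ from the root, by keeping a child $\sigma^\frown\langle i\rangle\in T$ of $\sigma\in T^-$ when $f(j(\sigma))$ is defined and at least $i$. This tree is finitely branching and uniformly c.e.\ in $X'$. If $T$ is ill-founded, then $T^-$ contains its leftmost path. So, by K\"onig's lemma, $T$ is ill-founded if and only if $T^-$ is infinite. This is decided by $X'''$. \qed
\end{proof}

Together with Theorem~\ref{thm:upper}(b), this gives the cost of multiple indices up to arithmetical equivalence.

\begin{corollary}
We have $\Bc\subseteq\Ex[X^{(n)}]$ for some $n\in\omega$ if and only if $\KO$ is arithmetical in $X$.
\end{corollary}

\section{The complexity of learnability with multiple indices}

For a uniformly computable list of structures, the existence of a computable sequence of separating computable $\Sigma_2$ sentences is an arithmetical condition. If computable infinitary sentences of all ranks are allowed, such a condition is still $\Pi^1_1$. The next theorem shows that no $\Pi^1_1$ condition captures $\Bc$, even when the list is known to be learnable and free of repetitions.

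\begin{theorem}\label{thm:hard}
From a computable tree $T$, one can compute a uniformly computable list $\K_T$ of pairwise nonisomorphic structures such that $\K_T$ is learnable, and
\[
\K_T\in\Bc\ \Longleftrightarrow\ T\text{ is ill-founded}.
\]
\end{theorem}

\begin{proof}
Enumerate $\emptyset'''$ relative to $\emptyset''$, at positive stages. Let $t(j)$ be the stage at which $j$ enters, and let $t(j)=0$ if it never does. The function $t$ has a $\Pi^0_3$ graph and no $\emptyset''$-computable bound. Apply Lemma~\ref{lem:H} with $Q_j=\{t(j)\}$, and let $\K_T$ consist of the structures
\[
\A^\eps_j=\widehat{H^\eps_j\oplus J^\eps_T}\qquad(j\in\omega,\ \eps\in\{0,1\}).
\]
The first summands are pairwise nonisomorphic, and a presentation of $\A^\eps_j$ uniformly computes one of $\widehat{H^\eps_j}$. So $\K_T$ has no repetitions, and it is learnable by Lemma~\ref{lem:H}(a).

Suppose that $T$ is ill-founded. Run the computable learner of Lemma~\ref{lem:H}(a) on the first summand, and replace each conjecture $e$ by an index of $\widehat{D_e\oplus J^0_T}$. Since $J^0_T\cong J^1_T$, this shows that $\K_T\in\Bc$.

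Suppose that $T$ is well-founded and that a computable $M$ $\Bc$-learns $\K_T$. For a tuple $\bar a$ of $\A^0_j$, consider the diagrams $D_{M(\A^0_j[\bar a'])}$ with $\bar a'\supseteq\bar a$. Compute an index $e(j,\bar a)$ of a sequence which lists their components in the position of $J^\eps_T$. By Lemma~\ref{lem:lock}(a), for some $\bar a$ all terms of this sequence are isomorphic to $J^0_T$, and then $\Theta_T(e(j,\bar a))$ holds. So $\emptyset''$ can find a tuple $\bar a_j$ satisfying $\Theta_T(e(j,\bar a_j))$, together with a piece $Y_j\oplus Z_j$ of $H^0_j\oplus J^0_T$ which supports it.

Since $j\mapsto w(Y_j)$ is $\emptyset''$-computable, there is $j$ with $t(j)>w(Y_j)$. Then $Y_j$ is mimicked in $H^1_j$. Also $Z_j$ is mimicked in $J^1_T$, because $J^0_T$ and $J^1_T$ are twins. By~\eqref{eq:mimic} and Lemma~\ref{lem:lock}(b), some conjecture $M(\A^0_j[\bar a'])$ with $\bar a'\supseteq\bar a_j$ is an index of $\A^1_j$. So a term of the sequence with index $e(j,\bar a_j)$ is isomorphic to $J^1_T$. This contradicts Proposition~\ref{prop:twins}(b). \qed
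\end{proof}

\section{Conclusion}

Our results leave two gaps. First, for arbitrary families we have not found the exact Turing degrees that match $\Bc$. The inclusion $\Bc\subseteq\Ex[X]$ requires $\emptyset'\leq_T X$; given this, $\KO\leq_T X'$ is sufficient and $\KO\leq_T X'''$ is necessary.

\begin{question}
Which oracles $X$ satisfy $\Bc\subseteq\Ex[X]$?
\end{question}

Second, Theorem~\ref{thm:hard} is only a hardness result. The correctness of a single conjecture is $\Sigma^1_1$, but success also involves a universal quantifier over presentations, which we do not know how to remove.

\begin{question}
Is membership in $\Bc$, for uniformly computable families, a $\Sigma^1_1$ property?
\end{question}

\end{document}
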